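# Exact external and internal stability in set optimization under convergence of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study perturbations of a set optimization problem with compact values under a scale of convergences. Order $p$ requires a common recovery sequence for any $p$ points of a value. If all values lie in one compact set, order one is epi-convergence and order $\infty$ is weaker than the gamma convergence of Karuna and Lalitha. For every $p$ we prove external stability and, under domination and coercivity conditions, internal stability, both expressed through $p$-point subsets of the values. These results are exact: for a limit map with compact graph on a feasible set without isolated points, we determine all possible limits of the efficient solutions and their values. For cone-quasiconvex perturbed maps on $\mathbb R^d$, order $d+1$ implies order $\infty$. If moreover the limit is cone-convex with a $k$-dimensional feasible set, order $d-k+1$ suffices, and this number cannot be lowered.

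*2020 Mathematics Subject Classification.* 49J53, 90C31, 49K40.

*Key words and phrases.* Set optimization, stability, epi-convergence, Γ-convergence, Helly's theorem.

## 1. Introduction

Optimization problems with set-valued objectives occur in finance, game theory and robust optimization; see [10]. The vector criterion solves them by comparing individual image points, and the set criterion by comparing entire values. We use the set criterion with the lower set order.

For the vector criterion, Huang [7] obtained stability of solutions from the convergence of epigraphs, and Li et al. [12] treated problems with generalized convexity. For the set criterion, Gutiérrez et al. [4] introduced external and internal stability under perturbations of the feasible set. The former concerns limits of perturbed solutions, and the latter the approximation of given solutions. Further results appear in [1, 8, 15].

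Perturbed objectives were considered by Gaydu et al. [3], and by Karuna and Lalitha [9]. The main results of [9], Theorems 5.4 and 6.6, give external and internal stability under gamma convergence, when the feasible set is compact and all values lie in a compact set. The second also needs a domination property. More recently, Larrouy [11] introduced Gamma-cone convergences for perturbations of both the objective and the feasible set.

Gamma convergence asks one sequence to recover an entire value. Under epi-convergence each point of the value may have its own sequence, and [9, Remark 5.3] argues that this is insufficient. We determine what remains true when only $p$ points can be recovered together. The limit map has compact values throughout.

1. Under convergence of order $p$, no $p$-point subset of a value strictly dominates the value at a limit of solutions (Theorem 5.1). Under domination and coercivity, each such subset is dominated by the value at a limit of solutions (Theorem 6.1). The case $p=\infty$ contains the two theorems of [9].
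2. If the limit map has compact graph and the feasible set has no isolated points, these are the only restrictions on limits in the decision space (Theorem 7.4). Theorem 7.3 also describes the limits of the values. Necessary and sufficient conditions for stability follow.
3. For cone-quasiconvex perturbed maps on $\mathbb R^d$, a finite order suffices, and we find its sharp value (Theorem 4.5, Example 6.4). For finite-dimensional maps with convex graphs and a limit feasible set with interior points, convergence of the graphs replaces all three hypotheses of [9, Theorem 5.4] in proving that limits of solutions are weak efficient (Corollary 6.3).

To our knowledge, the results for finite $p$ and the description of all limits are new. Theorems 5.1 and 6.1 for $p=\infty$ are of the type studied in [3, 11]. We could not consult the full text of [11] and claim no novelty for that case. The use of $p$ points of a value comes from the vectorization scheme of Eichfelder et al. [2] for a fixed problem. For continuous vector problems, characterizations of stable solutions go back at least to Xiang and Zhou [17].

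Sections 2 and 3 collect notation and domination conditions, and Section 4 introduces the convergences. Sections 5 and 6 treat external and internal stability. Section 7 proves the converse results, and Section 8 concludes.

## 2. Preliminaries

Let $X$ be a metric space and $Y\ne\{0\}$ a real normed space with closed unit ball $\mathbb B$. Let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior. Fix $e$ with $e+\mathbb B\subseteq K$, and a continuous linear functional $\ell$ that is nonnegative on $K$ with $\ell(e)=1$. For nonempty $A,B\subseteq Y$, write
$$A\preceq B\iff B\subseteq A+K,\qquad A\prec B\iff B\subseteq A+\operatorname{int}K,$$
and write $A\sim B$ if $A\preceq B\preceq A$.

The Hausdorff distance is denoted by $h$, and $\mathcal K(Z)$ is the space of nonempty compact subsets of $Z$ with this metric. It is compact when $Z$ is. We write $C_n\xrightarrow{K}C$ for Painlevé–Kuratowski convergence, that is, $\operatorname{Ls}C_n=\operatorname{Li}C_n=C$. For nonempty subsets of a compact metric space and closed $C$, this is equivalent to $h(C_n,C)\to0$.

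For nonempty sets $S,S_n\subseteq X$, consider
$$\text{(P)}\quad \operatorname{Min}F(x),\ x\in S,\qquad\qquad (\mathrm P_n)\quad \operatorname{Min}F_n(x),\ x\in S_n.$$
**Throughout, $F$ has nonempty compact values and each $F_n$ has nonempty bounded values.** We put $\operatorname{epi}F=\{(x,y):x\in S,\ y\in F(x)+K\}$.

**Definition 2.1.** A point $x\in S$ is *efficient* if $F(u)\preceq F(x)$, $u\in S$, implies $F(u)\sim F(x)$. Its value is then called *minimal*. It is *weak efficient* if no $u\in S$ satisfies $F(u)\prec F(x)$. The sets of such points are $\operatorname{Eff}(F)$ and $\operatorname{WEff}(F)$.

For nonempty bounded sets we use the Gerstewitz-type function of [5],
$$g(A,B)=\inf\{t\in\mathbb R:A\preceq B+te\},\qquad \rho(A,B)=\max\{g(A,B),g(B,A)\}.$$

**Lemma 2.2.** *For nonempty bounded sets $A,B,C$, the following hold.*

(a) *$g(A,C)\le g(A,B)+g(B,C)$ and $g(A+se,B+te)=g(A,B)+s-t$.*

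(b) *$\inf\ell(A)-\inf\ell(B)\le g(A,B)\le h(A,B)$.*

(c) *$A\preceq B$ implies $g(A,B)\le0$, and the converse holds if $A$ is compact.*

(d) *$g(A,B)<0$ implies $A\prec B$, and the converse holds if $B$ is compact.*

*Proof.* Parts (a), (b) and the direct implications follow from the definitions and $e+\mathbb B\subseteq K$. For (c), note that $A+K$ is closed. For (d), the open sets $A+te+\operatorname{int}K$ increase to $A+\operatorname{int}K$ as $t\downarrow0$, so one of them contains $B$. □

Thus $g$ is $h$-continuous, $g(A,A)=0$, and $\rho$ is a pseudometric which vanishes on two compact sets exactly when they are equivalent. We use these facts without further mention.

## 3. Domination properties

This section isolates the two properties of perturbed solution sets that our proofs need.

Following [6, 9], $F_n$ has the *domination property* if for each $u\in S_n$ some $x\in\operatorname{Eff}(F_n)$ satisfies $F_n(x)\preceq F_n(u)$. It has the *weak domination property* if for each $u\notin\operatorname{WEff}(F_n)$ some $x\in\operatorname{WEff}(F_n)$ satisfies $F_n(x)\prec F_n(u)$.

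**Definition 3.1.** A sequence of sets $E_n\subseteq S_n$ is

(a) *asymptotically efficient* if, for every $\varepsilon>0$ and all large $n$, we have $g(F_n(u),F_n(x))\ge-\varepsilon$ for all $x\in E_n$ and $u\in S_n$;

(b) *asymptotically dominating* if, for every $\varepsilon>0$ and all large $n$, each $u\in S_n$ admits $x\in E_n$ with $g(F_n(x),F_n(u))\le\varepsilon$.

**Proposition 3.2.**

(a) *The sequences $\operatorname{Eff}(F_n)$ and $\operatorname{WEff}(F_n)$ are asymptotically efficient. They are asymptotically dominating under the domination and weak domination property, respectively.*

(b) *If each $F_n(S_n)$ is bounded and $0<\varepsilon_n\to0$, then the sets $E_n=\{x\in S_n:\inf_{u\in S_n} g(F_n(u),F_n(x))\ge-\varepsilon_n\}$ have both properties.*

(c) *Suppose that $\bigcup_nF_n(S_n)$ is bounded. Then (a) remains true when solutions and domination in $(\mathrm P_n)$ refer to closed convex cones $K_n\ne Y$ with $\delta_n:=h(K_n\cap\mathbb B,K\cap\mathbb B)\to0$.*

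*Proof.* (a) If $g(F_n(u),F_n(x))<0$, then $F_n(u)\prec F_n(x)$ and $g(F_n(x),F_n(u))>0$. So $x$ is neither weak efficient nor efficient. The second claim is immediate.

(b) A point outside $E_n$ can be replaced by a dominating point at which $\inf\ell(F_n(\cdot))$ is smaller by at least $\varepsilon_n$. By boundedness, finitely many replacements lead into $E_n$.

(c) Let $R$ bound the diameter of the union and fix $\varepsilon>0$. If $\|y\|\le R$ and $y\in\varepsilon e+K$, then every point of $y+\varepsilon\mathbb B$ is within $\delta_n(R+\varepsilon)$ of $K_n$. By separation, $y+\frac\varepsilon2\mathbb B\subseteq K_n$ for large $n$, uniformly in $y$.

For such $n$, the inequality $g(F_n(u),F_n(x))<-\varepsilon$ therefore implies that $F_n(u)$ strictly dominates $F_n(x)$ for $K_n$. It also gives $\inf\ell_n(F_n(x))\ge\inf\ell_n(F_n(u))+\varepsilon/2$ for any norm-one functional $\ell_n$ nonnegative on $K_n$. Hence $x$ is neither weak efficient nor efficient for $K_n$.

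Finally, $y\in K_n$ and $\|y\|\le R$ imply $y+\varepsilon e\in K$ once $\delta_nR<\varepsilon$. This gives the claim on domination. □

By (c), the stability theorems below also cover the perturbations of the cone proposed in [9, Section 7].

## 4. Convergence of set-valued maps

We now define convergence of order $p$, compare it with known notions, and show that a finite order suffices under quasiconvexity.

In [9], where $S_n=S$, gamma convergence means that for each $x\in S$ some sequence $x_n\to x$ satisfies $F_n(x_n)\xrightarrow{K}F(x)$, and every sequence $x_n\to x$ does so along a subsequence. The proofs in [9] apply this to subsequences of $\{F_n\}$. We therefore read the definition as a requirement on every subsequence. This reading is needed.

**Example 4.1.** Let $S=[0,1]$, $K=\mathbb R_+$ and $F\equiv\{0\}$. Put $a_n=0$ for even $n$ and $a_n=1$ for odd $n$. Let $F_n(a_n)=\{-1\}$, and $F_n(x)=\{0\}$ otherwise. The literal definition holds, since a convergent sequence eventually avoids $a_n$ along one parity. Yet the only weak minimal value of $F_n$ is $\{-1\}$, so the conclusion of [9, Theorem 5.4] fails.

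For $p\in\mathbb N\cup\{\infty\}$, put
$$T_p=\{(x,A):x\in S,\ A\in\mathcal K(F(x)),\ |A|\le p\},$$
with no restriction on the cardinality $|A|$ when $p=\infty$.

**Definition 4.2.** We say that $F_n$ *converges to $F$ with order $p$*, written $F_n\xrightarrow{\Gamma_p}F$, if the following hold.

(L) If $n_1<n_2<\cdots$, $x_j\in S_{n_j}$ and $x_j\to x$, then $x\in S$ and $\limsup_j g(F(x),F_{n_j}(x_j))\le0$.

(R$_p$) For each $(x,A)\in T_p$ there are $x_n\in S_n$ with $x_n\to x$ and $\limsup_n g(F_n(x_n),A)\le0$.

By a diagonal argument, it suffices for (R$_p$) to find, for each $\varepsilon>0$ and all large $n$, a point $x_n\in S_n$ with $d(x_n,x)\le\varepsilon$ and $g(F_n(x_n),A)\le\varepsilon$. Approximating $F(x)$ by finite subsets shows that order $\infty$ holds if and only if all finite orders hold.

**Proposition 4.3.**

(a) *Suppose that every sequence $y_j\in F_{n_j}(x_j)$, with $n_j$ increasing and $\{x_j\}$ convergent, has a convergent subsequence. Then $F_n\xrightarrow{\Gamma_1}F$ if and only if $\operatorname{epi}F_n\xrightarrow{K}\operatorname{epi}F$. In particular, this holds if $\operatorname{gph}F_n\xrightarrow{K}\operatorname{gph}F$.*

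(b) *Under the hypotheses of [9, Theorem 5.4], the limit map has compact values, and $h(F_{n_j}(x_j),F(x))\to0$ whenever $n_j$ increases and $x_j\to x$ in $S$. Hence $F_n\xrightarrow{\Gamma_\infty}F$.*

*Proof.* (a) Directly from the definitions, (R$_1$) is equivalent to $\operatorname{epi}F\subseteq\operatorname{Li}\operatorname{epi}F_n$. Since $F(x)+K$ is closed, (L) implies $\operatorname{Ls}\operatorname{epi}F_n\subseteq\operatorname{epi}F$.

Conversely, assume this inclusion and let $x_j\in S_{n_j}$ converge to $x$. Any sequence $y_j\in F_{n_j}(x_j)$ has a cluster point $y$, and $(x,y)\in\operatorname{epi}F$. Thus $x\in S$. If (L) failed, we could choose $\varepsilon>0$ and, along a subsequence, $y_j$ with $y_j+\varepsilon e\notin F(x)+K$. This is impossible when $\|y_j-y\|\le\varepsilon$.

Convergence of graphs gives the lower inclusion for epigraphs directly, and the upper one by taking cluster points.

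(b) The set $F(x)$ is a Painlevé–Kuratowski limit within a compact set, hence compact. Every subsequence of $F_{n_j}(x_j)$ has a further subsequence converging to it, and this convergence is in $h$. □

Suppose that $S_n=S$ is compact and all values lie in one compact set. Then some subsequence of the graphs converges. So order one holds along a subsequence, for a suitable $F$, without any convergence assumption.

**Definition 4.4.** Let $X=\mathbb R^d$. The map $F_n$ is *$K$-quasiconvex* if $\{x\in S_n:y\in F_n(x)+K\}$ is convex for every $y\in Y$. It is *$K$-convex* if its epigraph is convex.

A $K$-convex map is $K$-quasiconvex. For a $K$-quasiconvex map, all sets $\{x:F_n(x)\preceq A\}$ are convex. We use Helly's theorem: finitely many convex subsets of an $r$-dimensional affine space have a common point if any $r+1$ or fewer of them do.

**Theorem 4.5.** *Let $X=\mathbb R^d$ and $0\le k\le d$. Assume that*

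(i) *each $F_n$ is $K$-quasiconvex;*

(ii) *for all $x\in S$ and $\varepsilon>0$, the set $\{u\in S:F(u)\preceq F(x)+\varepsilon e\}$ contains $k+1$ affinely independent points;*

(iii) *$F_n\xrightarrow{\Gamma_q}F$ with $q=d-k+1$.*

*Then $F_n\xrightarrow{\Gamma_\infty}F$.*

*Proof.* Fix $x\in S$ and $\varepsilon>0$, and let $U$ be the open ball of radius $\varepsilon$ about $x$. Choose a finite set $N\subseteq F(x)$ with $g(N,F(x))\le\varepsilon$, and points $v_0,\dots,v_k$ as in (ii). Take $t\in(0,1)$ so small that all points $w_i=(1-t)x+tv_i$ lie in $U$. They are affinely independent. Let $M$ be their affine hull and $w$ their barycentre. Let $H$ be the affine subspace of dimension $d-k$ through $w$ orthogonal to $M$. For $y\in N$, the set
$$D_n(y)=\{u\in S_n\cap U\cap H:\ y+2\varepsilon e\in F_n(u)+K\}$$
is convex.

Let $\emptyset\ne A\subseteq N$ with $|A|\le q$. Each $F(v_i)$ contains a set $A_i$ with $|A_i|\le q$ and $A_i\preceq A+\varepsilon e$. By (R$_q$), there are $x_n\to x$ and $v_{i,n}\to v_i$ such that, for large $n$, the relation $F_n(\cdot)\preceq A+2\varepsilon e$ holds at all these points. By (i), it holds on
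$$Q_n=\operatorname{conv}\{(1-t)x_n+tv_{i,n}:0\le i\le k\}.$$
The listed points converge to $w_0,\dots,w_k$. Hence, for large $n$, we have $Q_n\subseteq U$, and the orthogonal projection of $Q_n$ onto $M$ contains $w$. So $Q_n$ meets $H$, and $\bigcap_{y\in A}D_n(y)\neq\emptyset$.

There are finitely many sets $A$. For large $n$, Helly's theorem in $H$ therefore yields $u_n\in\bigcap_{y\in N}D_n(y)$. Then $u_n\in U$ and $g(F_n(u_n),F(x))\le3\varepsilon$, which proves (R$_\infty$). □

**Remark 4.6.** Condition (ii) always holds for $k=0$. It holds for $k=\dim S$ if $S$ is convex and $F$ is $K$-convex or $h$-continuous. Indeed, in both cases $F((1-t)x+tv)\preceq F(x)+\varepsilon e$ for each $v\in S$ and small $t>0$. If in addition $S_n=S$, we may work in the affine hull of $S$, and order one suffices.

## 5. External stability

This section locates the limits of perturbed solutions. Define
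$$W_p(F)=\{x\in S:\text{no }(u,A)\in T_p\text{ satisfies }A\prec F(x)\}.$$
These sets decrease with $p$. Since $F(x)$ is compact,
$$\bigcap_{p\in\mathbb N}W_p(F)=W_\infty(F)=\operatorname{WEff}(F).$$

**Theorem 5.1.** *Assume that*

(i) *$F_n\xrightarrow{\Gamma_p}F$;*

(ii) *$\{E_n\}$ is asymptotically efficient.*

*Then $\operatorname{Ls}E_n\subseteq W_p(F)$.*

*Proof.* Let $x_j\in E_{n_j}$ converge to $x$. By (L), $x\in S$. Given $(u,A)\in T_p$, take $u_n$ from (R$_p$). Then
$$g(F_{n_j}(u_{n_j}),F_{n_j}(x_j))\le g(F_{n_j}(u_{n_j}),A)+g(A,F(x))+g(F(x),F_{n_j}(x_j)).$$
The left side has nonnegative lower limit. The first and last terms on the right have nonpositive upper limits. Thus $g(A,F(x))\ge0$, so $A\not\prec F(x)$. □

Together with Proposition 4.3(b), the case $p=\infty$ gives [9, Theorem 5.4]. In finite dimensions we can bound the loss caused by a finite order. The grid argument is familiar from approximate Pareto sets [14]; compare also [2].

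**Corollary 5.2.** *Let $Y=\mathbb R^m$ with $m\ge2$, let $F(S)\subseteq R\mathbb B$, and let $p<\infty$. Under the assumptions of Theorem 5.1,*
$$g(F(u),F(x))\ge-cR\,p^{-1/(m-1)}\qquad(x\in\operatorname{Ls}E_n,\ u\in S),$$
*where $c$ depends only on $m$, the norm, $e$ and $\ell$.*

*Proof.* Let $\pi(y)=y-\ell(y)e$. Cover $\pi(R\mathbb B)\subseteq\ker\ell$ by at most $p$ closed cubes of diameter at most $\delta=cRp^{-1/(m-1)}$. For each cube meeting $\pi(F(u))$, choose a point minimizing $\ell$ among the points of $F(u)$ that project into it. The chosen points form a set $A$ with $(u,A)\in T_p$ and $g(A,F(u))\le\delta$. Hence $0\le g(A,F(x))\le\delta+g(F(u),F(x))$. □

Example 7.7 shows that the exponent is optimal.

## 6. Internal stability

We turn to the approximation of given solutions. For $A\in\mathcal K(Y)$, put $\operatorname{Sec}(A)=\{x\in S:F(x)\preceq A\}$.

**Theorem 6.1.** *Let $(x,A)\in T_p$. Assume that*

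(i) *$F_n\xrightarrow{\Gamma_p}F$;*

(ii) *$\{E_n\}$ is asymptotically dominating;*

(iii) *every sequence $z_j\in S_{n_j}$, with $n_j$ increasing and $\limsup_j g(F_{n_j}(z_j),A)\le0$, has a convergent subsequence.*

*Then there are $u_n\in E_n$, for large $n$, such that $\limsup_n g(F_n(u_n),A)\le0$ and every subsequence of $\{u_n\}$ has a cluster point in $\operatorname{Sec}(A)$.*

*If moreover $x\in\operatorname{Eff}(F)$ and $A\sim F(x)$, then $\rho(F_n(u_n),F(x))\to0$, and every cluster point $u$ of $\{u_n\}$ satisfies $F(u)\sim F(x)$.*

*Proof.* Take $x_n$ from (R$_p$). By (ii), choose $u_n\in E_n$ with $\limsup_n g(F_n(u_n),F_n(x_n))\le0$. Then $\limsup_n g(F_n(u_n),A)\le0$, and by (iii) every subsequence has a cluster point. If $u_{n_j}\to u$, then (L) gives $u\in S$ and
$$g(F(u),A)\le\limsup_j\,[\,g(F(u),F_{n_j}(u_{n_j}))+g(F_{n_j}(u_{n_j}),A)\,]\le0.$$
So $u\in\operatorname{Sec}(A)$.

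Under the additional assumptions, efficiency gives $F(u)\sim F(x)\sim A$. By (L), $\limsup_j g(F(x),F_{n_j}(u_{n_j}))\le0$, and hence $\rho(F_{n_j}(u_{n_j}),F(x))\to0$. Every subsequence contains such a subsequence, so the whole sequence converges. □

**Remark 6.2.** Condition (iii) is automatic if all $S_n$ lie in a compact set. With $p=\infty$, $A=F(x)$ and Proposition 4.3(b), we recover [9, Theorems 6.6 and 6.8].

For $p=1$ and a minimal point $y$ of $F(S)$, we have $\operatorname{Sec}(\{y\})=\{x:y\in F(x)\}$. Thus order one already makes the perturbed set-criterion solutions approach the vector-criterion solutions with value $y$.

For convex problems the compactness hypotheses can be removed. The recession arguments in the next proof are standard; see [13, 16].

**Corollary 6.3.** *Let $X=\mathbb R^d$ and $Y=\mathbb R^m$. Assume that the sets $\operatorname{gph}F_n$ are convex, that $\operatorname{gph}F_n\xrightarrow{K}\operatorname{gph}F$, and that $\operatorname{int}S\ne\emptyset$. Then $F_n\xrightarrow{\Gamma_\infty}F$, and $\operatorname{Ls}\operatorname{WEff}(F_n)\subseteq\operatorname{WEff}(F)$.*

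*If $\{E_n\}$ is asymptotically dominating, then all conclusions of Theorem 6.1, with $A=F(x)$, hold for every $x\in\operatorname{Eff}(F)$ such that $\operatorname{Sec}(F(x))$ is bounded.*

*Proof.* Suppose that $\{x_j\}$ converges, $y_j\in F_{n_j}(x_j)$, $\|y_j\|\to\infty$ and $y_j/\|y_j\|\to v$. Approximate some $(\bar x,\bar y)\in\operatorname{gph}F$ by points of $\operatorname{gph}F_{n_j}$. Form their convex combinations with $(x_j,y_j)$, giving the latter the weight $t/\|y_j\|$. In the limit, $\bar y+tv\in F(\bar x)$ for all $t>0$, contrary to compactness.

So Proposition 4.3(a) applies and gives order one. The graph of $F$ is convex as a limit of convex sets. Theorem 4.5 with $k=d$ gives order $\infty$, and Theorem 5.1 gives the inclusion.

It remains to check condition (iii) of Theorem 6.1. Suppose that a sequence $z_j$ as in that condition satisfies $\|z_j\|\to\infty$. Let $x_n\to x$ recover $A=F(x)$. Given $R>0$, take $w_j\in[x_{n_j},z_j]$ at distance $R$ from $x_{n_j}$. Quasiconvexity gives $\limsup_j g(F_{n_j}(w_j),A)\le0$. By (L), a cluster point of $\{w_j\}$ lies in $\operatorname{Sec}(A)$ at distance $R$ from $x$. This is impossible for large $R$. □

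The following polyhedral example shows that the order in Theorem 4.5 cannot be lowered for any $k<d$.

**Example 6.4.** Let $r=d-k\ge1$, $Y=\mathbb R^{r+1}$, $K=\mathbb R^{r+1}_+$ and $e=(1,\dots,1)$. Let $\Delta=\{\lambda\ge0:\sum_i\lambda_i=1\}$ and $\theta=1/(2r+2)$. Write points of $X$ as $(a,s)$, where $a\in\mathbb R^{r+1}$, $\sum_ia_i=0$ and $s\in\mathbb R^k$. Put $\sigma=s_1$ if $k\ge1$, and $\sigma=0$ if $k=0$. With $b=na+(1-\sigma)e/(r+1)$, define
$$S_n=\{(a,s):s\in[0,1]^k,\ b\ge0\},\qquad F_n(a,s)=\{\theta\sigma e-\lambda:\lambda\in\Delta,\ \lambda\le e-b\},$$
$$S=\{0\}\times[0,1]^k,\qquad F(0,s)=\theta\sigma e-\Delta.$$
The values are nonempty because $e-b\ge0$ has coordinate sum $r+\sigma\ge1$. All graphs are polytopes. Condition (L) holds because $a=O(1/n)$ on $S_n$ and $F_n(a,s)\subseteq F(0,s)$.

Given $\lambda^1,\dots,\lambda^r\in\Delta$, the numbers $\beta_i=1-\max_j\lambda_i^j$ are nonnegative and have sum at least one. Choosing $a$ so that $b=(1-\sigma)\beta/\sum_i\beta_i$ recovers all $r$ points. Hence $F_n\xrightarrow{\Gamma_r}F$.

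Now suppose that $F_n(a,s)\preceq F(0,0)+\varepsilon e$. Testing the $i$th vertex of $\Delta$ gives $b_i\le\varepsilon-\theta\sigma$. Summing over $i$ gives $1-\sigma/2\le(r+1)\varepsilon$, so $\varepsilon\ge\theta$. Therefore no perturbed values approach the minimal value $F(0,0)$. Both order $\infty$ and internal stability fail.

If $k\ge1$, external stability fails too. A point $z=(0,s)$ with $s_1=1$ has $F_n(z)=F(0,0)+\theta e$. By the same estimate it is weak efficient for every $F_n$, although $F(0,0)\prec F(z)$.

## 7. Limits of solution sets

In this section we show that the preceding theorems are exact. We assume that **$\operatorname{gph}F$ is compact**. Then $S$ and $T_p\subseteq S\times\mathcal K(Y)$ are compact, and
$$x_j\to x\ \text{ in } S\quad\Longrightarrow\quad\limsup_j g(F(x),F(x_j))\le0.\tag{7.1}$$

Call $\{F_n\}$ *$p$-admissible* if $S_n=S$, all values are compact subsets of one compact set, each $F_n$ has the domination property, and $F_n\xrightarrow{\Gamma_p}F$. Put
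$$G_n=\{(x,F_n(x)):x\in\operatorname{Eff}(F_n)\}\subseteq S\times\mathcal K(Y).$$
By compactness, every $p$-admissible sequence has a subsequence along which $G_n$ converges to a nonempty compact set.

**Lemma 7.1.** *Let $\delta>0$, and let $B_1,\dots,B_N\in\mathcal K(Y)$ satisfy $B_j\not\prec B_i$ for all $i,j$. There are $t_i\in(0,\delta)$ such that the sets $D_i=B_i-t_ie$ satisfy $D_j\preceq D_i\Rightarrow D_j\sim D_i$.*

*Proof.* Let $r_i$ be the number of indices $l$ with $B_l\preceq B_i$. Put $t_i=\eta r_i$, where $\eta>0$ is so small that $\eta N$ is less than $\delta$ and less than every positive $g(B_j,B_i)$. If $D_j\preceq D_i$, then
$$0\le g(B_j,B_i)\le\eta(r_j-r_i).$$
Hence $B_j\preceq B_i$ and $r_j\ge r_i$. The indices counted by $r_j$ are among those counted by $r_i$, so the two index sets coincide. Thus $B_i\sim B_j$ and $t_i=t_j$. □

For $B\in\mathcal K(Y)$, define
$$\gamma(B)=\max\{-g(A,B):(u,A)\in T_p\}.$$
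By Lemma 2.2, $\gamma$ is continuous and
$$\gamma(B+te)=\gamma(B)+t,\qquad\gamma(B')\le\gamma(B)+g(B',B).\tag{7.2}$$
Also $W_p(F)=\{x\in S:\gamma(F(x))\le0\}$, and this set is closed by (7.1) and (7.2).

**Lemma 7.2.** *For each $(u,A)\in T_p$ there is $(u^*,A^*)\in T_p$ with $A^*\preceq A$ and $\gamma(A^*)=0$. Moreover, $\emptyset\ne\operatorname{Sec}(A^*)\subseteq\operatorname{Sec}(A)\cap W_p(F)$.*

*Proof.* We have $\gamma\ge0$ on the sets occurring in $T_p$. Let $(u^*,A^*)$ attain the maximum defining $\gamma(A)$. Then $g(A^*,A)=-\gamma(A)\le0$, and (7.2) gives $\gamma(A^*)\le0$. Finally $u^*\in\operatorname{Sec}(A^*)$, and the inclusion follows from (7.2). □

**Theorem 7.3.** *Suppose that $S$ has no isolated points, and let $\Lambda\subseteq S\times\mathcal K(Y)$ be nonempty and compact. There is a $p$-admissible sequence with $G_n\xrightarrow{K}\Lambda$ if and only if*

(i) *$F(x)\preceq B$ for all $(x,B)\in\Lambda$;*

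(ii) *$B'\not\prec B$ for all $(x,B),(x',B')\in\Lambda$;*

(iii) *for each $(u,A)\in T_p$ there is $(x,B)\in\Lambda$ with $B\preceq A$.*

*In that case each $F_n$ can be chosen Lipschitz for $h$, with $\operatorname{Eff}(F_n)=\operatorname{WEff}(F_n)$ finite.*

*Proof.* Suppose that $G_n\xrightarrow{K}\Lambda$. Then (i) follows from (L). The function $g$ is nonnegative on pairs of minimal values of $F_n$, which gives (ii) in the limit. For (iii), take $u_n\in\operatorname{Eff}(F_n)$ from Theorem 6.1 and a cluster point of $(u_n,F_n(u_n))$.

Conversely, assume (i)–(iii). Let $Z$ be the union of $F(S)$ and all sets $B$ occurring in $\Lambda$, and put $Z_1=Z-[0,1]e$. These sets are compact. Fix $w\in Y$ with $w-Z_1\subseteq\operatorname{int}K$.

*Construction.* Fix $n$. Choose a finite $1/n$-net $\{(u_j,A_j)\}$ in $T_p$ and a finite $1/n$-net $\{(x_i,B_i)\}$ in $\Lambda$. By (iii), we may enlarge the second net so that each $A_j$ is dominated by some $B_i$. By (ii), Lemma 7.1 with $\delta=1/n$ provides sets $D_i=B_i-t_ie$.

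Since $S$ has no isolated points, we can choose pairwise distinct points $x_i',u_j'\in S$ within $1/n$ of $x_i,u_j$, respectively. Call them centres. Attach the set $D_i$ to $x_i'$ and the set $A_j$ to $u_j'$. Take $0<\nu<1/n$ such that the distances between centres exceed $3\nu$. If $x$ is within $\nu$ of a centre $c$ with attached set $D$, put
$$F_n(x)=(1-\tau)D+\tau w,\qquad\tau=d(x,c)/\nu.$$
Elsewhere put $F_n(x)=\{w\}$. This map is Lipschitz, and its values are compact subsets of the compact set $\{(1-\tau)z+\tau w:z\in Z_1,\ 0\le\tau\le1\}$.

*Solutions.* For an attached set $D$ and $0<\tau\le1$, we have $D\prec(1-\tau)D+\tau w$. Also, each $A_j$ is strictly dominated by some $D_i$. Thus the value at any point other than the $x_i'$ is strictly dominated by some $D_i$. By Lemma 7.1, any two of the $D_i$ are equivalent or incomparable. Consequently
$$\operatorname{Eff}(F_n)=\operatorname{WEff}(F_n)=\{x_i'\}_i,$$
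and $F_n$ has the domination property. Moreover, $G_n=\{(x_i',D_i)\}_i$ is within Hausdorff distance $O(1/n)$ of $\Lambda$.

*Convergence.* Given $(u,A)\in T_p$, some $u_j'$ satisfies $d(u_j',u)\le2/n$ and $h(F_n(u_j'),A)\le1/n$. This gives (R$_p$).

For each $x\in S$ there is $\tilde x\in S$ with $d(x,\tilde x)\le2/n$ and $g(F(\tilde x),F_n(x))\le1/n$. Indeed, in the ball about $x_i'$ take $\tilde x=x_i$ and use (i). In the ball about $u_j'$ take $\tilde x=u_j$, and elsewhere take $\tilde x=x$. Together with (7.1), this gives (L). □

The description in the decision space is simpler.

**Theorem 7.4.** *Suppose that $S$ has no isolated points. A set $C\subseteq S$ is the Painlevé–Kuratowski limit of $\operatorname{Eff}(F_n)$ for some $p$-admissible sequence if and only if*

(i) *$C$ is closed and $C\subseteq W_p(F)$;*

(ii) *$C$ meets $\operatorname{Sec}(A)$ for every $(u,A)\in T_p$.*

*The same holds with $\operatorname{WEff}(F_n)$ in place of $\operatorname{Eff}(F_n)$.*

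*Proof.* For compact values, $\operatorname{Eff}(F_n)\subseteq\operatorname{WEff}(F_n)$. So both sequences are asymptotically efficient and dominating, and necessity follows from Theorems 5.1 and 6.1.

For sufficiency, choose $R\ge\sup_{x\in S}|\gamma(F(x))|$ and put
$$\Lambda=\{(c,B):c\in C,\ B\in\mathcal K(F(S)+[0,R]e),\ F(c)\preceq B,\ \gamma(B)=0\}.$$
This set is compact by (7.1) and the continuity of $\gamma$. For $c\in C$ we have $\gamma(F(c))\le0$, so $(c,F(c)-\gamma(F(c))e)\in\Lambda$. Hence the projection of $\Lambda$ onto $S$ is $C$.

Condition (i) of Theorem 7.3 holds by definition. Condition (ii) holds because $B'\prec B$ would imply $\gamma(B')<\gamma(B)$. Given $(u,A)\in T_p$, take $A^*$ from Lemma 7.2 and $c\in C\cap\operatorname{Sec}(A^*)$. Then $(c,A^*)\in\Lambda$ and $A^*\preceq A$, which is (iii). Apply Theorem 7.3 and project onto $S$. □

Some condition on isolated points is needed, since all orders coincide when $S_n=S$ is finite.

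Let $I_p(F)$ be the set of points of $S$ each of whose neighbourhoods contains $\operatorname{Sec}(A)$ for some $(u,A)\in T_p$.

**Corollary 7.5.** *Suppose that $S$ has no isolated points, and let $\{F_n\}$ range over all $p$-admissible sequences.*

(a) *The union of the sets $\operatorname{Ls}\operatorname{Eff}(F_n)$ is $W_p(F)$, and the intersection of the sets $\operatorname{Li}\operatorname{Eff}(F_n)$ is $I_p(F)$.*

(b) *The inclusion $\operatorname{Ls}\operatorname{WEff}(F_n)\subseteq\operatorname{WEff}(F)$ always holds if and only if $W_p(F)=\operatorname{WEff}(F)$.*

(c) *Let $p<\infty$. Every minimal value of $F$ is always a $\rho$-limit of minimal values of $F_n$ if and only if every minimal value of $F$ is equivalent to a set with at most $p$ points.*

*Proof.* By Lemma 7.2, $C=W_p(F)$ satisfies the conditions of Theorem 7.4. With Theorem 5.1, this proves (b) and the first part of (a).

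Theorem 6.1 gives $I_p(F)\subseteq\operatorname{Li}\operatorname{Eff}(F_n)$. If $x\notin I_p(F)$, some open neighbourhood $U$ of $x$ contains none of the sections. By Lemma 7.2, $C=W_p(F)\setminus U$ satisfies the conditions of Theorem 7.4, and it omits $x$.

For (c), suppose that $F(x)$ is equivalent to a set of at most $p$ points. Choosing a point of $F(x)$ below each of them gives $(x,A)\in T_p$ with $A\sim F(x)$, and Theorem 6.1 applies.

Conversely, $\Lambda=\{(u,A)\in T_p:\gamma(A)=0\}$ satisfies the conditions of Theorem 7.3. For the resulting sequence, every $h$-cluster point of minimal values has at most $p$ points. Hence any compact $\rho$-limit of minimal values is equivalent to such a set. □

For $p=\infty$ and continuous $F$, the same limits in the decision space already occur within the class studied in [9].

**Proposition 7.6.** *Let $F$ be $h$-continuous, and let $C$ satisfy (i) and (ii) of Theorem 7.4 with $p=\infty$. There are functions $\varphi_n\to0$, uniformly on $S$, such that the maps $F_n=F-\varphi_ne$ satisfy the hypotheses of [9, Theorem 6.6] and $\operatorname{Eff}(F_n)=\operatorname{WEff}(F_n)\xrightarrow{K}C$.*

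*Proof.* The open sets $\{x\in S:g(F(c),F(x))<1/n\}$, $c\in C$, cover $S$. Choose a finite $1/n$-net $C_n$ in $C$ for which the corresponding sets still cover $S$. Since $C\subseteq\operatorname{WEff}(F)$, Lemma 7.1 applies to the values $F(c)$, $c\in C_n$, and gives $t_c\in(0,1/n)$.

Put $\varphi_n(c)=1/n+t_c$ on $C_n$ and $\varphi_n=0$ elsewhere. Each value of $F_n$ off $C_n$ is strictly dominated by a value on $C_n$, and the latter are pairwise equivalent or incomparable. So both solution sets equal $C_n$, and the domination property holds. Uniform convergence and the continuity of $F$ give the remaining hypotheses. □

Taking $C=\operatorname{WEff}(F)$ shows that, for continuous $F$, the equality $\operatorname{Eff}(F)=\operatorname{WEff}(F)$ is necessary for $\operatorname{Ls}\operatorname{Eff}(F_n)\subseteq\operatorname{Eff}(F)$ to hold for all sequences of that class. It is sufficient by Theorem 5.1. It is thus the exact replacement for the strict quasiconvexity in [9, Corollary 5.3].

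**Example 7.7.** Let $m\ge2$, $K=\mathbb R^m_+$, $e=(1,\dots,1)$ and $S=[0,1]$. Let $F(x)=\Delta+xe$, where $\Delta$ is the unit simplex of $\mathbb R^m$. Then $\operatorname{WEff}(F)=\{0\}$.

Let $a\in\Delta$, $u\ge0$ and $y\in\Delta$. If $a+ue\le y+xe$, then $y\in a-xe+mx\Delta$. Comparing $(m-1)$-dimensional volumes, $p$ points of a value can dominate $F(x)$ only if $p(mx)^{m-1}\ge1$. Since $W_p(F)$ is closed, it contains $x_p=p^{-1/(m-1)}/m$.

By Corollary 7.5, $x_p$ is a cluster point of efficient solutions for some $p$-admissible sequence, while $g(F(0),F(x_p))=-x_p$. So the exponent in Corollary 5.2 is optimal. The example also shows that convexity of $F$ alone cannot replace condition (i) of Theorem 4.5.

## 8. Conclusion

We have proved external and internal stability theorems for every order of convergence, from epi-convergence to gamma convergence. For limit maps with compact graph on feasible sets without isolated points, we have also described all possible limits of the solutions. For $K$-quasiconvex perturbations on $\mathbb R^d$, order $d+1$ restores the full conclusions, and the required order decreases with the dimension of the level sets of the limit.

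The maps constructed in Theorem 7.3 are in general not $K$-convex. It remains open which limits occur when the perturbed maps must be $K$-convex.
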